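\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\title{Competitive Privacy at Fixed Distortion Is Asymptotically Free in Large Symmetric Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Competitive privacy is studied in the symmetric Gaussian network of Sankar and Poor, where $K$ agents broadcast in order to estimate their own states, and leakage is the information that one agent obtains about one other state. The agents follow the protocol and do not collude. They have no shared keys or private links, but may speak for many rounds. For interference gain $h\neq1$ and any fixed distortion between the large-network minimum and maximum, it is shown that the leakage added by communication can be made $O(K^{-2})$, with a very large constant, against order $K^{-1}$ for Gaussian quantization. To first order, the total leakage is then the same as if the agents were silent. Outside one curve of model parameters, even a trusted center adds leakage of order $K^{-2}$. The protocol distills secret keys from the interference itself, at an arbitrarily large total rate. In contrast, within $o(K^{-1/2})$ of the minimum distortion, Gaussian quantization is proved to be asymptotically optimal among all interactive protocols.
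\end{abstract}

\section{Introduction}

We study $K$ agents, such as the regional operators of a power grid, whose measurements are coupled by a physical network. Each agent needs data from the others to remove their interference from its own measurements. The agents are also competitors, and whatever they broadcast may reveal their states. The basic question is how much privacy a given estimation accuracy must cost.

Sankar, Kar, Tandon and Poor \cite{SKTP} named this problem \textit{competitive privacy} and solved it for two Gaussian agents, where one Gaussian description in each direction minimizes both rate and leakage. Incentives for that exchange are studied in \cite{BSP}. Sankar and Poor \cite{SP} turned to large symmetric networks. They analyzed one round of Gaussian quantization, found that mixing earlier broadcasts into the quantizer input brings no gain, and asked for tighter outer bounds. The least leakage possible in a large network was left open.

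We determine this leakage to first order in two regimes, for interference gain $h\ne1$, non-colluding agents, and any number of rounds. Before any communication, each agent already has $L_0\sim1/(2K)$ nats per sample about each other state. At a fixed nontrivial distortion $D$, Gaussian quantization adds a further term of order $1/K$, whose coefficient diverges as $D$ approaches its minimum. Our main result is that this term can be avoided. The optimal leakage satisfies
\begin{equation}
L^*(D)=L_0+O(K^{-2}),\label{headline}
\end{equation}
so the utility-privacy tradeoff disappears to first order. Except on one curve of parameters, the order $K^{-2}$ cannot be improved even by a trusted center that sees all measurements. The second regime is $D-D_{\min}=o(K^{-1/2})$, which includes the scaling of \cite{SP} in which the quantization noise is held fixed. There we prove an outer bound that matches Gaussian quantization asymptotically.

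The agents need only an aggregate of the measurements, which suggests secure aggregation. Such protocols, however, start from computational assumptions \cite{Bon} or from secure links or shared randomness (see \cite{Sun}), and none of these is available here. Confidential computation by public discussion is studied in \cite{Tyagi} for exact recovery of functions of discrete sources. We instead let the agents generate keys from their measurements. This meets three obstacles. The eavesdropper is another agent, with equally good data. The discussion that produces the keys must itself conceal the states. Finally, the agents have only one scalar per sample in common, whereas we need independent keys whose total rate grows without bound as the distortion approaches its minimum. We show that each sufficiently fine binary digit of this scalar yields a fixed amount of key, with a discussion that reveals nothing about any one state to any one outsider.

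Several ingredients are borrowed. Key agreement against an equally good observer, and the masking of a block by one random sign, are due to Maurer \cite{Maurer}; see \cite{GGK} for later developments and \cite{YN} for simultaneous keys. Encrypting reconciliation data with an existing key appears in biometrics \cite{IW} and in quantum key distribution \cite{Lo}. Our outer bound starts from the conditional independence argument for the Gaussian CEO problem \cite{Oohama,PRT}.

Section \ref{Sec_II} fixes the model and the class of protocols. Section \ref{Sec_III} constructs the keys, proves (\ref{headline}), and derives the two lower bounds. Section \ref{Sec_IV} lists what remains open.

\section{Preliminaries}\label{Sec_II}

\subsection{Model and Metrics}

As in \cite{SP}, at instants $i=1,\ldots,n$ agent $k$ measures
\begin{equation}
Y_{k,i}=X_{k,i}+\sqrt h\sum_{l\ne k}X_{l,i}+Z_{k,i},\label{model}
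\end{equation}
where the states $X_{k,i}\sim\mathcal N(0,\sigma^2)$ and the noises $Z_{k,i}\sim\mathcal N(0,1)$ are all independent. Throughout, $\sigma^2>0$ and $h>0$ are fixed and $h\ne1$. (For $h=1$ the range of nontrivial distortions shrinks to a point as $K\to\infty$.) Logarithms are natural, and $J$ denotes the list of all broadcasts.

\textit{Utility}: Agent $k$ forms an estimate $\hat X_k^n$ from $(J,Y_k^n)$ and incurs the distortion $D_k=n^{-1}\E\|X_k^n-\hat X_k^n\|^2$.

\textit{Privacy}: The leakage of state $k$ to agent $l\ne k$ is
\begin{equation}
L_k^{(l)}=\frac1nI(X_k^n;J,Y_l^n)=L_0+\frac1nI(X_k^n;J|Y_l^n),\qquad L_0=I(X_k;Y_l).
\end{equation}

\subsection{Communication Protocol}

The agents speak in turn for any finite number of rounds. Each message lies in a finite set and depends on the sender's measurements, its private randomness, and the earlier messages. Collecting the factors that belong to each sender gives
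\begin{equation}
\Pr(J=\jmath\,|\,y_1^n,\ldots,y_K^n)=\prod_{k}\phi_{k,\jmath}(y_k^n)\label{product}
\end{equation}
for some functions $\phi_{k,\jmath}$ with values in $[0,1]$. The local and progressive encoders of \cite{SP} are one-round protocols of this kind.

\begin{definition}
$L^*(D)$ is the infimum of all $L$ such that, for every $\epsilon>0$, some protocol of some length $n$ has $D_k\le D+\epsilon$ and $L_k^{(l)}\le L+\epsilon$ for all $k\ne l$.
\end{definition}

\begin{remark}
The same factorization shows that the private randomness of agent $l$ is independent of $X_k^n$ given $(J,Y_l^n)$. Adding it to that agent's view therefore does not change the leakage.
\end{remark}

\section{Main Results}\label{Sec_III}

We first collect two tools. The limit $n\to\infty$ is always taken with all other parameters fixed, and we ignore the rounding of string lengths. A finite-valued variable is \textit{hidden from} $E$ if their joint law is within $o(1)$ in total variation of the law under which it is uniform and independent of $E$. All our strings have $O(n)$ bits, so an $o(1)$ change in total variation changes their conditional entropies by $o(n)$.

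\begin{proposition}[Random binning \cite{SW,YAG}]\label{bin}
Take $n$ independent copies of $(M_1,\ldots,M_t,E)$, with each $M_j$ finite-valued. Assign the values of each $M_j^n$ independently and uniformly to $e^{nR_j}$ bins. With probability tending to one over the assignment:

(a) if $R_j>H(M_j|E)$, then $M_j^n$ can be recovered from its bin and $E^n$ with error probability $o(1)$;

(b) if $\sum_{j\in\mathcal S}R_j<H(M_{\mathcal S}|E)$ for every nonempty $\mathcal S$, then the tuple of bins is hidden from $E^n$.
\end{proposition}

\begin{IEEEproof}
Part (a) is the Slepian-Wolf theorem, and (b) is \cite[Theorem 1]{YAG}. For real vector-valued $E$, (a) follows by quantizing $E$, and (b) follows as below. Given $E^n$, keep the tuples whose $\mathcal S$-marginals all have conditional probability at most $e^{-n(H(M_{\mathcal S}|E)-\epsilon)}$. On average this discards mass $o(1)$. Classifying pairs of kept tuples by the set on which they agree bounds the mean squared deviation of the bin density, relative to the uniform law, by
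\[
\sum_{\mathcal S\ne\emptyset}\exp\Big(n\Big[\sum_{j\in\mathcal S}R_j-H(M_{\mathcal S}|E)+\epsilon\Big]\Big).
\]
This vanishes for small $\epsilon$. The Cauchy-Schwarz and Markov inequalities finish the proof.
\end{IEEEproof}

In particular, one fixed assignment serves any finite list of decoders and observers.

\begin{definition}
The \textit{deficit} of a variable $M$ with finite alphabet $\mathcal M$ is $\Delta(M|E)=\log|\mathcal M|-H(M|E)$.
\end{definition}

The deficit is nonnegative and obeys the chain rule. It can only increase when variables are added on either side of the bar. A \textit{sign} is a $\{\pm1\}$-valued variable, and $\odot$ denotes the coordinatewise product.

\begin{lemma}\label{def}
(a) If a sign $B$ has mean $\mu$ given $E$, then $\frac12\E\mu^2\le\Delta(B|E)\le0.7\,\E\mu^2$.

(b) (Cf.\ \cite{AG}.) Let $\theta,V\in\{\pm1\}^r$. Suppose that, given $(E,\theta)$, the $V_i$ are independent with means $a_i\theta_i$, where $a_i$ depends only on $E$ and $a_i^2\le\eta\le1$. Then $\Delta(V|E)\le\eta\,\Delta(\theta|E)$.
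\end{lemma}

\begin{IEEEproof}
A sign of mean $\mu$ has deficit $\sum_{j\ge1}\mu^{2j}/(2j(2j-1))$, and the coefficients sum to $\log2<0.7$. This gives (a). It also gives $\Delta(V_i|E,V^{i-1})\le\Delta(V_i|E,\theta^{i-1})\le\eta\,\Delta(\theta_i|E,\theta^{i-1})$, and summing over $i$ gives (b).
\end{IEEEproof}

\subsection{Distortion}

Put $\nu=1+\sigma^2(1-\sqrt h)^2$ and $\beta=\sigma^2(2\sqrt h+h(K-2))$. The measurements have variance $\nu+\beta$ and pairwise covariance $\beta$. Define
\begin{equation}
b=\frac\beta\nu,\qquad\rho=\frac{\sigma(1-\sqrt h)}{\sqrt\nu},\qquad\gamma=\frac{\sigma\sqrt{h\nu}}{\beta},\qquad z=1-\rho^2-\gamma^2b.
\end{equation}
Then $\rho^2=1-1/\nu\in(0,1)$, $\gamma=O(1/K)$, $\gamma^2b\sim1/K$, and $z\to1/\nu$. From now on $K$ is large enough that $z>0$, $b\ge1$ and $\gamma<|\rho|$.

Divide the states by $\sigma$ and the measurements by $\sqrt\nu$, keeping their names and keeping $D$ in the original units. By comparing covariances, each vector $(X_k,Y_1,\ldots,Y_K)$ has the same law as in the model
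\begin{equation}
Y_k=W+N_k,\qquad X_k=\rho N_k+\gamma W+\xi_k,\label{normal}
\end{equation}
where $W\sim\mathcal N(0,b)$, $N_k\sim\mathcal N(0,1)$ and $\xi_k\sim\mathcal N(0,z)$ are independent. Each distortion and each leakage involves only one state, so we may work with (\ref{normal}).

\textit{Computation of $D$}: We have $X_l=\rho Y_l-(\rho-\gamma)W+\xi_l$. Hence agent $l$ attains distortion $D$ exactly when it can estimate $W$ with mean square error $d$, where
\begin{equation}
D=\sigma^2\big(z+(\rho-\gamma)^2d\big).\label{Dd}
\end{equation}
The extremes $D_{\min}$ and $D_{\max}$ correspond to $d_{\min}=1/(K+1/b)$ and $d_{\max}=1/(1+1/b)$. They tend to $\sigma^2/\nu$ and $\sigma^2$. For fixed $D$ between these limits,
\begin{equation}
d\to\delta\equiv(D/\sigma^2-1/\nu)/\rho^2\in(0,1).
\end{equation}

\textit{Gaussian quantization}: The schemes of \cite{SP} convey $U_k=Y_k+Q_k$, with independent Gaussian $Q_k$. Write $\var Q_k=1/s-1$. Then $\E[X_k|W,U_k]=\rho sU_k+(\gamma-\rho s)W$, so the distortion and the leakage $L_G=I(X_k;Y_l,U_1,\ldots,U_K)$ satisfy
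\begin{equation}
\frac1d=\frac1b+1+(K-1)s,\qquad L_G(D)=-\frac12\log\big(z+\rho^2(1-s)+(\gamma-\rho s)^2d\big).\label{LG}
\end{equation}
Broadcasting fine quantizations of the $U_k$ shows that $L^*\le L_G$. The case $s=0$ gives $L_0$. For fixed $D$,
\begin{equation}
KL_0\to\frac12,\qquad K\big(L_G(D)-L_0\big)\to\frac{\rho^2(1-\delta)}{2\delta}.\label{LGlim}
\end{equation}

\subsection{Key Generation}

The next theorem uses a short secret seed. We will later simply broadcast the seed, at negligible cost.

\begin{theorem}\label{keys}
For every $T>0$ there is an integer $m_0=m_0(T,h,\sigma^2)$ such that the following holds for all large $K$ and every $\epsilon>0$. A committee of $m_0$ agents that shares an independent uniform seed of $\epsilon n$ nats can use $n$ instants to give keys to a fixed collection of pairs of its members, so that as $n\to\infty$:

(a) the keys have total length at least $nT$ nats, and the two holders of each key agree with probability $1-o(1)$;

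(b) for every $l$ outside the committee and every $k\ne l$, the tuple of all broadcasts and all keys is hidden from $(X_k^n,Y_l^n)$.
\end{theorem}

Note that agent $k$ may belong to the committee. The proof occupies the rest of this subsection. The committee consists of disjoint teams, each working on one binary digit of $W$, and we begin with one team.

\textit{The observer}: Fix $l$ and $k$ as in (b). Split $\xi_k=\xi'+\xi''$ into independent Gaussians of variance $z/2$, and give the observer
\[
E_0=(Y_l,\ \gamma W+\xi',\ \rho N_k+\xi''),
\]
which determines $(X_k,Y_l)$. Given $E_0$, the variables $W$ and $N_j$, $j\ne l$, are independent Gaussians. The conditional variance of $W$ is $w=(1+1/b+2\gamma^2/z)^{-1}$, which tends to $1$. That of $N_k$ is $u=z/(z+2\rho^2)$, which has a positive limit. The other $N_j$ remain standard.

\textit{One digit}: For a frequency $\omega>0$, let
\[
\eta=e^{-\omega^2},\qquad\Theta=\omega W\bmod\pi,\qquad\theta=(-1)^{\lfloor\omega W/\pi\rfloor},\qquad E=(E_0,\Theta).
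\]
Thus $\theta$ is one digit of $W$, and the observer is also given all finer digits. Until the end of the proof of Lemma \ref{block}, asymptotic notation refers to $\eta\to0$ with $K\ge K_0(\eta)$, uniformly in the value of $E$.

Given $E_0$, the characteristic function of $\omega W$ has modulus $\eta^{wj^2/2}$ at $j$. Poisson summation over $\Theta+\pi\mathbb Z$ gives
\begin{equation}
|\E[\theta|E]|\le\frac{2\sum_{j=1,3,\ldots}\eta^{wj^2/2}}{1-2\sum_{j=2,4,\ldots}\eta^{wj^2/2}}\le3\sqrt\eta,\label{bias}
\end{equation}
where the last step holds for small $\eta$ and $w$ close enough to $1$.

At instant $i$, each team member $j$ draws a sign $V_{j,i}$ with mean $\cos(\omega Y_{j,i})$. Its mean given $W_i$ is $\sqrt\eta\cos(\omega W_i)$. Given $(E,W)$, these signs are independent, with means $a_i\theta_i$ for $j\ne k$ and $a_i^*\theta_i$ for $j=k$, where
\begin{equation}
a_i=\sqrt\eta\cos\Theta_i,\qquad a_i^*=\sqrt{\eta_*}\cos\big(\Theta_i+\omega\E[N_{k,i}|E_0]\big),\qquad\eta_*=\eta^u=o(1).\label{means}
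\end{equation}
The same description therefore holds given $(E,\theta)$.

\textit{One block}: Put $\lambda=400$. Choose integers $r,m,G$, with $r$ odd, such that
\begin{equation}
r\eta\to\lambda,\qquad m\eta\to\lambda^{-2},\qquad G\eta\to\lambda^{-4}.\label{par}
\end{equation}
The team consists of $G$ disjoint groups of $m$ agents. In a block of $r$ instants, each group has one \textit{leader}, with sign vector $V\in\{\pm1\}^r$. The leader draws a uniform sign $S$. The group's \textit{word}, and the \textit{vote} of each other member $j$, are
\begin{equation}
A=SV,\qquad B_j=\maj(A\odot V_j).
\end{equation}
The leader knows $S$ and can therefore predict each vote slightly. The next lemma shows that the observer usually predicts it much less well. Here $E$ and $\theta$ refer to the whole block, and $\mathcal R_j$ consists of $E$, all the team's words, and all its votes except $B_j$.

\begin{lemma}\label{block}
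For all small $\eta$ and all $K\ge K_0(\eta)$, the following hold.

(i) $SB_j$ is independent of $S$, and its mean $\psi$ satisfies $\lambda\eta/7\le\psi^2\le\lambda\eta/6$.

(ii) For $j\ne k$, $\Delta(B_j|\mathcal R_j)\le0.7(\psi^2+\eta)$. If, in addition, $k$ does not lead the group of $j$, then $\Delta(B_j|\mathcal R_j)\le3\eta$.

(iii) The words of any $t$ groups have joint deficit at most $tm\eta$ given $E$.

(iv) If $k$ is not a leader, this deficit is at most $t\eta$. If $k$ votes in one of the $t$ groups, the bound $t\eta$ also holds with $B_k$ appended to the words.
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: the mean of a vote.} We have $SB_j=\maj(V\odot V_j)$, which is independent of $S$. The products $V_iV_{j,i}$ are i.i.d.\ with mean $\varepsilon=\eta\,\E\cos^2(\omega W)\sim\eta/2$. Differentiating the binomial tail gives
\[
\psi=\frac r{2^{r-1}}\binom{r-1}{(r-1)/2}\int_0^\varepsilon(1-x^2)^{(r-1)/2}dx\sim\sqrt{2r/\pi}\;\varepsilon,
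\]
since $r\varepsilon^2\to0$. Thus $\psi^2\sim\lambda\eta/(2\pi)$, which proves (i).

The squared maximal correlation between the sign $V_iV_{j,i}$ and the pair $(W_i,V_i)$ is $(\varepsilon-\varepsilon^2)/(1-\varepsilon^2)\le\eta$. Maximal correlation is unchanged by taking i.i.d.\ copies \cite{Wit}, so $\var\E[SB_j|W,V]\le\eta$. For $j\ne k$, the vector $V_j$ is independent of $(\mathcal R_j,S)$ given $W$. Hence
\begin{equation}
\E[B_j|\mathcal R_j,W,S]=S(\psi+\zeta_j),\qquad\E\zeta_j=0,\qquad\E\zeta_j^2\le\eta.\label{vote}
\end{equation}
Lemma \ref{def}(a) now gives
\begin{equation}
\Delta(B_j|\mathcal R_j,W,S)\le0.7(\psi^2+\eta)\le\lambda\eta,\label{crude}
\end{equation}
which implies the first part of (ii).

\textit{Step 2: the vote of agent $k$.} Fix $E$. For $x\in\{\pm1\}^r$ let
\[
\ell(x)=\tfrac12\prod_i(1+a_ix_i)+\tfrac12\prod_i(1-a_ix_i),
\]
and let $g(x)$ be the expected majority of independent signs with means $a_i^*x_i$. Given $\theta$, a word whose leader is not $k$ has density $\ell(A\odot\theta)$ relative to the uniform law. If $k$ votes on it, then $B_k$ has conditional mean $g(A\odot\theta)$.

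Take norms under the uniform law. By the triangle inequality, $\|\ell\|_4^4\le(1+7\eta)^r=O(1)$. Majority has no constant Fourier coefficient, so Parseval's identity gives $\|g\|_4^4\le\|g\|_2^2\le\eta_*$. Therefore
\begin{equation}
\|\ell g\|_2\le\|\ell\|_4\|g\|_4=o(1).\label{lg}
\end{equation}
The uniform average of $\ell g^2$ is at most $\|\ell g\|_2$. Thus, if $k$ votes,
\begin{equation}
\Delta(B_k|\mathcal R_k,W,S)=o(1).\label{special}
\end{equation}

\textit{Step 3: the mask is nearly unknown.} Consider a group not led by $k$, and let $\mathcal O$ list the words and votes of the other groups. By (\ref{bias}), $\Delta(\theta|E)\le9r\eta$. Given $(E,\theta)$, the words are independent, and each has deficit at most $r\eta$, or $r\eta_*$ if $k$ is its leader. Using (\ref{crude}) for the votes, and the bound $1$ for $B_k$, we get
\[
\Delta(\theta|E,\mathcal O)\le\Delta(\theta|E)+\Delta(\mathcal O|E,\theta)\le9r\eta+Gr\eta+r\eta_*+Gm\lambda\eta+1.
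\]
By (\ref{par}), $\eta$ times the right side tends to $\lambda^{-3}+\lambda^{-5}$. Lemma \ref{def}(b) yields
\begin{equation}
\Delta(S,A|E,\mathcal O)=\Delta(V|E,\mathcal O)\le2\lambda^{-3}\le m\eta.\label{mask}
\end{equation}
A word led by $k$ has deficit at most $\eta_*\cdot9r\eta=o(1)$ given $E$, by the same lemma. Putting that word first in the chain rule proves (iii).

Now let $j\ne k$ vote in the group under consideration, and let $B'$ list the group's other votes. By (\ref{crude}), (\ref{special}) and (\ref{mask}),
\[
\Delta(S|\mathcal R_j)\le\Delta(S,A,B'|E,\mathcal O)\le2\lambda^{-3}+m\lambda\eta+o(1)\le2/\lambda.
\]
Hence $\E(\E[S|\mathcal R_j])^2\le4/\lambda$. From (\ref{vote}),
\[
\E(\E[B_j|\mathcal R_j])^2\le8\psi^2/\lambda+2\eta\le4\eta.
\]
Lemma \ref{def}(a) completes the proof of (ii).

\textit{Step 4: a second moment.} For (iv), fix $E$. By Jensen's inequality, a deficit is at most the logarithm of the squared $2$-norm of the density. Let $\theta,\theta'$ be independent copies given $E$, and put $\tau=\theta\odot\theta'$. The $\tau_i$ are independent, with means in $[0,9\eta]$. For uniform $x$, define
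\[
\Gamma=\E_x[\ell(x)\ell(x\odot\tau)],\qquad\Gamma'=\E_x[(\ell g)(x)\,(\ell g)(x\odot\tau)].
\]
The squared norm is $\E\Gamma^t$ for the words alone. With $B_k$ appended it is $\E\Gamma^t+\E[\Gamma'\Gamma^{t-1}]$.

Set $\alpha_i=\operatorname{artanh}(a_i^2)$, $\Sigma=\sum_i\alpha_i\tau_i$, $v=\sum_i\alpha_i^2$ and $\chi=\sum_i\log\cosh\alpha_i$. Then
\[
\Gamma=\tfrac12\prod_i(1+a_i^2\tau_i)+\tfrac12\prod_i(1-a_i^2\tau_i)=e^{-\chi}\cosh\Sigma.
\]
From (\ref{par}) we have $v\le2\lambda\eta$, $Gv\le2\lambda^{-3}$, $\E\Sigma=O(\eta)$ and $\chi=v/2+O(\eta^3)$. For $y\sim\mathcal N(0,t)$ we have $\cosh^t\Sigma\le e^{t\Sigma^2/2}=\E_ye^{y\Sigma}$. Hoeffding's lemma then gives
\[
\E\cosh^t\Sigma\le\E_ye^{y\E\Sigma+y^2v/2}=(1-tv)^{-1/2}\exp\frac{t(\E\Sigma)^2}{2(1-tv)}\le\exp\Big(\frac{tv}2+\frac{(tv)^2}2+O(t\eta^2)\Big).
\]
The factor $e^{-t\chi}$ cancels the term $tv/2$, and $(tv)^2/2\le2t\eta/\lambda^2$. Consequently, for $0\le t\le G$,
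\begin{equation}
\E\Gamma^t\le e^{t\eta/2},\qquad\E|\Gamma^t-1|\le\E\cosh^t\Sigma-1+t\chi=O(t\eta).
\end{equation}
Next, $\Gamma'=\sum_{I}\widehat{\ell g}(I)^2\prod_{i\in I}\tau_i$. There is no constant term, because $\ell g$ is odd. So $|\Gamma'|\le\|\ell g\|_2^2$ and $\E\Gamma'\le9\eta\|\ell g\|_2^2$. By (\ref{lg}),
\[
\E[\Gamma'\Gamma^{t-1}]\le\|\ell g\|_2^2\big(9\eta+\E|\Gamma^{t-1}-1|\big)=o(t\eta).
\]
In both cases the deficit is at most $t\eta/2+o(t\eta)\le t\eta$.
\end{IEEEproof}

\textit{Rotating the leaders}: A \textit{frame} consists of $m$ blocks, and each member leads its group in one of them. To each group we attach its $m$ words. To each pair within a group we attach two votes, namely the vote of either member in the block led by the other. We claim that the variables attached to any $t$ groups and any $t'$ pairs have joint deficit, given $E$, at most
\begin{equation}
2m\eta\,t+(0.7\psi^2+6\eta)\,t'.\label{frame}
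\end{equation}
The blocks are independent, so their deficits add. In each block, apply the chain rule first to the selected words together with $B_k$, if it is selected, and then to the other selected votes. Agent $k$ leads in at most one block. There we use (iii), and elsewhere (iv). Each group is thus charged at most $m\eta+(m-1)\eta$. A selected $B_k$ is charged a further $\eta$, since we may have to add its group's word to apply (iv). By (ii), a pair without $k$ is charged at most $6\eta$, and a pair with $k$ at most $\eta+0.7(\psi^2+\eta)$. This proves (\ref{frame}).

\textit{Rate Computation}: Divide the instants into a fixed number of equal \textit{epochs}, each containing many frames. Rates in this paragraph are in nats per frame. At the start of an epoch, each group holds a key of rate $mr\log2$, and each pair within a group holds a key of rate $2\log2-\psi^2+\eta$. All encryption is by one-time pad. An epoch has four steps.
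\begin{enumerate}
\item The leaders send their words, encrypted with the group key.
\item Each member sends each leader a bin of its votes, of rate $\log2-\psi^2/2+\eta/2$, encrypted with their pair key. By (i) and Lemma \ref{def}(a), this rate exceeds $H(B_j|S)$. The leader therefore recovers the votes.
\item Each group bins its words into a new key of rate $mr\log2-3m\eta$. Each pair bins its votes into a new key of rate $2\log2-0.7\psi^2-7\eta$. These bins are not sent.
\item Each member draws a fresh string of rate $3\eta$ and sends it to every other member of its group, encrypted with part of their new pair key. The $m$ strings are appended to the new group key.
\end{enumerate}
Step 4 restores the group key to its initial length and costs each pair $6\eta$. After setting aside its key for the next epoch, a pair is left with $0.3\psi^2-14\eta>3\eta$. It stores rate $3\eta$ as output. For small $\eta$, the team's total output per instant is
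\begin{equation}
\frac{3\eta\,G\binom m2}{mr}\ge\lambda^{-7},\label{yield}
\end{equation}
because the left side tends to $\frac32\lambda^{-7}$. This bound does not depend on which digit is used. The keys for the first epoch form the seed, whose rate can be made as small as desired by using enough epochs.

\textit{Secrecy}: Decoding fails with probability $o(1)$, so we analyze the process in which it is always correct. Suppose that, before an epoch, the past broadcasts, stored outputs and current keys are jointly uniform and independent of the past values of $E$. They are also independent of the new data. The plaintexts in steps 1 and 2 depend only on the new data. Their ciphertexts are therefore uniform and independent of those data, the past values of $E$, the past broadcasts, and the stored outputs.

By (\ref{frame}) and Proposition \ref{bin}(b), the keys of step 3 are jointly hidden from the new values of $E$. Step 4 spends disjoint parts of these keys as pads, so its ciphertexts are independent of the fresh strings and of the unspent parts. The hypothesis thus holds after the epoch, up to $o(1)$ in total variation. By induction, the team's broadcasts and outputs are hidden from $(E_0^n,\Theta^n)$.

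\textit{Many digits}: Fix $\omega_1$ so large that the above applies to every $\omega\ge\omega_1$. Run $\lceil\lambda^7T\rceil$ disjoint teams on the \emph{same} instants, with independent seeds and frequencies $\omega_1,2\omega_1,4\omega_1,\ldots$. Take $K$ large enough for all of them.

Given $(E_0^n,W^n)$, the teams are independent. Consider the team at frequency $\omega$, with its variable $\Theta$. The conditional law of each higher team depends on $W$ only through $2\omega W\bmod2\pi=2\Theta$. Hence the higher teams are independent of this team given $(E_0^n,\Theta^n)$. Its broadcasts and outputs are therefore hidden from $E_0^n$ together with those of all higher teams. Induction from the highest frequency downward proves (b), and (\ref{yield}) proves (a). This completes the proof of Theorem \ref{keys}.\hfill$\blacksquare$

\subsection{Distributed Protocol}

\begin{theorem}\label{main}
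Let $h\ne1$ and fix $D\in(\sigma^2/\nu,\sigma^2)$. There is a constant $C=C(h,\sigma^2,D)$ such that, for all large $K$,
\begin{equation}
L_0\le L^*(D)\le L_0+C/K^2.
\end{equation}
In particular, $KL^*(D)\to1/2$ for every such $D$.
\end{theorem}

\begin{IEEEproof}
We use a fraction $\delta/3$ of the instants to generate keys. At these instants agent $l$ estimates $W$ by $Y_l$, with mean square error $1$. The other instants are split into $K$ equal \textit{sessions}, and agent $c$ is the collector in session $c$.

\textit{Reports}: Let $\Lambda$, $f$ and an integer $q$ be constants, to be chosen independently of $K$, and put $p=f/K$. At each instant of session $c$, each agent $j\ne c$ draws an independent flag $F_j\sim\mathrm{Bernoulli}(p)$. If $F_j=0$, its report is $P_j=0$. Otherwise $P_j\in\{\pm1\pm\mathrm i\}$ is drawn with mean $e^{\mathrm iY_j/\Lambda}$.

The collector learns the reports as described below and rounds $\arg\sum_jP_j$ to a multiple of $2\pi/q$, with $\arg0=0$. With probability $1/q$ it replaces the result by a uniformly chosen multiple. It broadcasts the resulting angle $\Phi$. Given the reports, each of the $q$ values of $\Phi$ has probability at least $q^{-2}$.

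\textit{Computation of $D$}: Given $W$, the nonzero reports are i.i.d.\ and bounded, with mean $e^{-1/(2\Lambda^2)}e^{\mathrm iW/\Lambda}$. By Chebyshev's inequality, the angular distance between $\Phi$ and $W/\Lambda$ tends to zero in probability as $f,q\to\infty$, uniformly in $W$ and in $K\ge2f$.

Agent $l$ estimates $W$ by the point of $\Lambda(\Phi+2\pi\mathbb Z)$ nearest to $Y_l$. The error is always at most $\pi\Lambda+|N_l|$. It equals $\Lambda$ times the angular distance whenever that distance is at most $1$ and $|N_l|\le\Lambda$. Choose $\Lambda$ so that
\[
\E\big[(\pi\Lambda+|N_l|)^2;\,|N_l|>\Lambda\big]\le\delta/6,
\]
and then $f$ and $q$ so that the mean square error is at most $\delta/3$. Averaged over all instants, the error is at most $2\delta/3$, which is less than $d$ for large $K$. By the error bound above, decoding failures of probability $o(1)$ add only $o(1)$.

\textit{Rate Computation}: Let $C_1=1+2\log q$. In session $c$, agent $j$ broadcasts in the clear a bin of its flag sequence, of rate $H(F_j)-C_1p$. This rate is positive for large $K$. It encrypts for the collector a second bin, of rate $(C_1+1)p$, and the list of its nonzero reports, padded or truncated to rate $3p$. By Proposition \ref{bin}(a) and the law of large numbers, the collector recovers all reports with probability $1-o(1)$. Each pair of agents communicates in two sessions, and so needs at most $2(C_1+4)fn/K^2$ nats of key.

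Apply Theorem \ref{keys} with $T=7(C_1+4)f/\delta$. Divide the key-generating instants equally among all ordered committees of $m_0$ distinct agents. In each committee, one member draws the seed and broadcasts it. By symmetry, every pair of agents collects a raw key of at least $2\delta Tn/(3K^2)$ nats.

For any $l$ outside a given pair, the committees containing $l$ supply a fraction $(m_0-2)/(K-2)\le1/4$ of that pair's bits. The pair multiplies its raw key, of $t$ bits say, by a fixed binary $(t/2)\times t$ matrix. We choose the matrix to have full row rank after the columns supplied by committees containing $l$ are deleted, for every such $l$. A random matrix fails with probability at most $K2^{-t/4}$, so a suitable one exists. The resulting final key has at least $\delta Tn/(3K^2)$ nats, which is enough.

\textit{Calculation of Leakage}: Fix $k\ne l$. The seeds have total length at most $\epsilon n$. Removing them from $J$ lowers $I(X_k^n;J|Y_l^n)$ by at most $\epsilon n$, so we treat them as secret.

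Call a committee \textit{exposed} if it contains $l$. We reveal to agent $l$ the measurements, seeds and random choices used by exposed committees, its own reports, and all reports of session $l$. Distinct committees and sessions use independent data. By Theorem \ref{keys}, at a cost of $o(n)$ we may take the broadcasts and keys of the unexposed committees to be uniform and independent of $(X_k^n,Y_l^n)$, of the exposed committees, and of the session data.

By the choice of matrices, the final keys of pairs not containing $l$ are then jointly uniform and independent of all these variables and broadcasts. Their ciphertexts can be dropped. The ciphertexts of pairs containing $l$ are functions of what has been revealed. What remains splits into independent parts, whose leakages add. We bound them per instant, using
\[
I_0\equiv I(X_k;W|Y_l)=\frac12\log\Big(1+\frac{\gamma^2d_{\max}}{z+\rho^2}\Big)=O(K^{-2}).
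\]

\emph{Exposed committees.} If $k$ is not a member, the revealed data are independent of $X_k$ given $W$, and they contribute at most $I_0$. If $k$ is a member, they contribute at most $I(X_k;W,N_k)=\frac12\log(1/z)$. The second case covers a fraction at most $m_0^2/K^2$ of the instants.

\emph{Session $l$.} The contribution is at most $I_0+I(X_k;P_k|W)\le I_0+p\log4$. This session covers a fraction at most $1/K$ of the instants.

\emph{Sessions $c\ne l$.} Let $\mathcal S$ be a nonempty set of agents other than $c$ and $l$. The flags $F_{\mathcal S}$ are independent of $(X_k,Y_l,P_l)$. Conditionally on this triple, compare the law of $\Phi$ given $F_{\mathcal S}$ with its law given $F_{\mathcal S}=0$. The relative entropy is at most $\log q^2$, and it is zero unless some flag in $\mathcal S$ is raised. Hence
\[
I(F_{\mathcal S};\Phi,X_k,Y_l,P_l)\le2p|\mathcal S|\log q<C_1p|\mathcal S|.
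\]
By Proposition \ref{bin}(b), the unencrypted bins of the agents other than $l$ are hidden from the sequence of $(\Phi,X_k,Y_l,P_l)$. They too can be dropped.

The remaining contribution is at most $I_0+I(X_k;\Phi|W,Y_l,P_l)$. The last term is zero if $k=c$. Otherwise, given $(W,Y_l,P_l)$ and $X_k=x$, the law of $\Phi$ is $(1-p)\pi_0+p\pi_x$, where $\pi_0$ corresponds to $F_k=0$ and does not depend on $x$. Its $\chi^2$-divergence from $\pi_0$ is at most $p^2q^2$, and this bounds the mutual information.

Adding the parts gives
\begin{equation}
L_k^{(l)}-L_0\le I_0+\frac{m_0^2}{2K^2}\log\frac1z+\frac{f\log4+f^2q^2}{K^2}+\epsilon+o(1).
\end{equation}
Letting $n\to\infty$ and then $\epsilon\to0$ proves the theorem.
\end{IEEEproof}

\subsection{Distributed vs. Centralized}

We next compare this protocol with a trusted center that sees all the measurements and privately sends agent $l$ any randomized function $J$ of them. Such a center can simulate every protocol. Write $\mathcal Y=(J,Y_l^n)$ and $\hat W=\E[W|\mathcal Y]$, omitting the superscript $n$ from here on. The variable
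\begin{equation}
\Xi=\sum_kN_k-W/b=\sum_kY_k-(K+1/b)W\label{Xi}
\end{equation}
is uncorrelated with every measurement, and so it is independent of $\mathcal Y$. By (\ref{normal}),
\[
\sum_{k\ne l}X_k=c_KW+\rho(\Xi-Y_l)+\sum_{k\ne l}\xi_k,\qquad c_K=\rho(1+1/b)+(K-1)\gamma.
\]
Thus the increments $\E[X_k|\mathcal Y]-\E[X_k|Y_l]$, $k\ne l$, sum to $c_K(\hat W-\E[W|Y_l])$. If $D_l\le D$, this sum has mean square at least $c_K^2(d_{\max}-d)$ per instant. By the triangle inequality, some $k$ has an increment with mean square $x\ge c_K^2(d_{\max}-d)/(K-1)^2$. The Gaussian maximum entropy bound gives
\[
L_k^{(l)}-L_0\ge-\frac12\log\Big(1-\frac x{\var(X_k|Y_l)}\Big)\ge\frac x2.
\]
Finally, $c_K\to(1+\sigma^2(1-\sqrt h))/(\sigma\sqrt{h\nu})$. Together with Theorem \ref{main}, this proves the following.

\begin{theorem}
Let $h\ne1$ and fix $D\in(\sigma^2/\nu,\sigma^2)$. With or without a trusted center, the largest leakage is at least
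\[
L_0+\left(\frac{(1-\delta)\big(1+\sigma^2(1-\sqrt h)\big)^2}{2h\sigma^2\nu}-o(1)\right)\frac1{K^2}.
\]
Hence, if $\sigma^2(\sqrt h-1)\ne1$, then $L^*(D)-L_0$ has exact order $K^{-2}$, and a trusted center can reduce it by at most a factor independent of $K$.
\end{theorem}

\subsection{Outer Bounds}

The keys of Theorem \ref{keys} come from the observer's uncertainty about $W$. Near $D_{\min}$ little of this uncertainty remains, and the next bound limits what any protocol can gain from it.

\begin{theorem}\label{outer}
Let $h\ne1$, let $K$ be as in Section III-A, and let $D_{\min}<D<D_{\max}$. With $d$ given by (\ref{Dd}),
\begin{equation}
L_G(D)-\Big(1+\frac{(\rho-\gamma)^2}{2z}\Big)d\le L^*(D)\le L_G(D).\label{sandwich}
\end{equation}
Consequently, $L^*(D)/L_G(D)\to1$ whenever $D-D_{\min}=o(K^{-1/2})$. If $D$ is the distortion of Gaussian quantization with a fixed noise variance $\sigma_Q^2$, in the units of (\ref{model}), then
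\begin{equation}
L^*(D)=\frac12\log\Big(1+\frac{\sigma^2(1-\sqrt h)^2}{1+\sigma_Q^2}\Big)+O(1/K).\label{limit}
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bound was shown after (\ref{LG}). The lower bound is continuous in $D$, so consider a protocol with $D_l\le D$. We average over $k\ne l$ the identity
\begin{equation}
nL_k^{(l)}=I(X_k;\mathcal Y,W)-I(X_k;W|\mathcal Y).\label{split}
\end{equation}
From (\ref{Xi}), $\E\|\Xi\|^2=n(K+1/b)$ and $\E\langle\Xi,\hat W-W\rangle=n$.

\textit{The first term}: By (\ref{product}), the $N_k$ are independent given $(W,\mathcal Y)$. Let $e_k$ be the minimum mean square error per instant of $N_k$ given $(W,\mathcal Y)$, so that $e_l=0$. Since $\hat W-W$ is a function of $(W,\mathcal Y)$, the Cauchy-Schwarz inequality gives
\[
\frac1d\le\frac1n\E\big\|\E[\Xi|W,\mathcal Y]\big\|^2=K+\frac1b-\sum_{k\ne l}e_k.
\]
The average of the $e_k$ is therefore at most $1-s$, with $s$ as in (\ref{LG}). The maximum entropy bound gives $I(X_k;\mathcal Y,W)\ge-\frac n2\log(z+\rho^2e_k)$. By convexity, the average of the first term is at least
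\[
-\frac n2\log\big(z+\rho^2(1-s)\big)\ge nL_G(D).
\]

\textit{The second term}: We have
\[
I(X_k;W|\mathcal Y)\le I(Y_k;W|\mathcal Y)+I(X_k;W|Y_k,\mathcal Y).
\]
Since $X_k=\rho Y_k-(\rho-\gamma)W+\xi_k$, the last term is at most $n(\rho-\gamma)^2d/(2z)$.

By (\ref{product}), the law of $Y_k$ given $\mathcal Y$ and $W=w$ has density proportional to $\phi_{k,J}(y)e^{-\|y\|^2/2+\langle w,y\rangle}$. Denote its mean by $\mu(w)$. The two relative entropies between the laws at $w$ and $w'$ sum to $\langle w-w',\mu(w)-\mu(w')\rangle$. Let $W'$ be an independent copy of $W$ given $\mathcal Y$. Convexity of relative entropy and symmetry give
\[
I(Y_k;W|\mathcal Y)\le\tfrac12\E\langle W-W',\mu(W)-\mu(W')\rangle=\E\langle W-\hat W,Y_k\rangle.
\]
Also $\E\langle W-\hat W,Y_l\rangle=0$. Summing over $k$ and using (\ref{Xi}),
\[
\sum_{k\ne l}I(Y_k;W|\mathcal Y)\le n\big((K+1/b)d-1\big)\le n(K-1)d,
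\]
where the last step uses $d\le d_{\max}$. Substituting in (\ref{split}) proves (\ref{sandwich}).

\textit{The limits}: The coefficient of $d$ in (\ref{sandwich}) is bounded in $K$. If $D-D_{\min}=o(K^{-1/2})$, then $d=o(K^{-1/2})$ and $s\sim1/(Kd)$. So $L_G\ge\rho^2s/2-O(d)$, and $d/L_G\to0$. For fixed $\sigma_Q^2$ we have $s=\nu/(\nu+\sigma_Q^2)$ and $d=O(1/K)$, and (\ref{LG}) gives (\ref{limit}).
\end{IEEEproof}

\begin{remark}
By (\ref{LGlim}) and Theorem \ref{main}, no outer bound that is valid for interactive protocols can match Gaussian quantization at a fixed nontrivial distortion.
\end{remark}

\section{Concluding Remarks}\label{Sec_IV}

For the symmetric Gaussian network with $h\ne1$, we have found the optimal leakage to first order in two regimes. At a fixed nontrivial distortion it equals the leakage of silence. Within $o(K^{-1/2})$ of the minimum distortion it equals the leakage of Gaussian quantization.

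The first result is an asymptotic limit and not a practical design: our committee size is doubly exponential in $T$, and the protocol uses many rounds. We have not located the transition between the two regimes. Nor have we determined whether (\ref{headline}) can be attained in a single round, or against colluding agents.

\end{document}
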